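# On the Shortest Confidence Intervals for Differential Entropy under a Lipschitz Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Pichler, Piantanida and Koliander gave a confidence interval for the differential entropy of an $L$-Lipschitz density supported on $[0,1]^K$. With $N$ samples, its width is of order $N^{-1/(K+1)}\log N$. We ask how much shorter an interval can be if its width may depend on the data, while its coverage must still hold on the whole class. We fix $K$, $L$ and a confidence level above $3/4$, and let $N$ be large.

The answer is an explicit functional $w_N(p)=O(N^{-2/(K+2)}+N^{-1/2})$ of the density $p$. At every $L/2$-Lipschitz density with a Lipschitz gradient, every valid interval needs width of order $w_N(p)$. Without the condition on the gradient, this lower bound holds up to a factor $\log N$. Conversely, one valid interval has width $O(w_N(p))$ at all densities of the class that have a Lipschitz gradient. The constants depend on $p$ only through the Lipschitz constant of its gradient. For $K\ge2$ and large enough smoothness constants, such simultaneous optimality is impossible under any Hölder smoothness below two.

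## 1 Introduction

A confidence interval for differential entropy requires prior knowledge of the distribution. Pichler, Piantanida and Koliander [13] proved that no interval of fixed width exists on a convex family with unbounded entropy. They also proved that a known Lipschitz constant and a known bounded support suffice. With the best number of bins, their histogram bound [13, Th. 3] has width of order $N^{-1/(K+1)}\log N$.

The exponent $1/(K+1)$ cannot be improved in the worst case [6, 8]. However, an interval of fixed width pays this worst-case price at every density. Here we keep the assumptions and the coverage requirement of [13], and study how far the width can be reduced at each individual probability density function (pdf).

### 1.1 Our Contribution

- In Section 2 we define a functional $w_N(p)$. It bounds from below, up to a constant, the width of every valid interval at every $L/2$-Lipschitz pdf with a Lipschitz gradient (Theorem 2). At all other $L/2$-Lipschitz pdfs, it does so up to a factor $\log N$.

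- In Section 3 we construct one valid interval that attains $w_N(p)$, with no logarithmic loss, whenever $p$ has a Lipschitz gradient (Theorem 3). At pdfs of smoothness $\beta\in[1,2]$, its width is $O(N^{-\beta/(\beta+K)}+N^{-1/2})$. Its coverage does not rely on this extra smoothness. The main tool is a confidence bound for an empirical variational bound (Proposition 4), which addresses a question of [13, Sec. 5].

- In Section 4 we show that two derivatives are the exact threshold for $K\ge2$. On sufficiently large balls of smoothness $\beta<2$, every valid interval exceeds $w_N(p)$ by a power of $N$ at some $p$.

For example, let $K=3$ and let $p$ vanish quadratically at the boundary of a ball. Our interval then has width of order $N^{-1/2}$, compared with $N^{-1/4}\log N$ in [13].

### 1.2 Previous Work

Han, Jiao, Weissman and Wu [6] attain the error $(N\log N)^{-\beta/(\beta+K)}+N^{-1/2}$ for smoothness $\beta\le2$. Jiao, Gao and Han [8] give a lower bound with the same exponent for Hölder balls. For smooth integral functionals, which include the entropy of pdfs bounded away from zero, the relevant rate is $N^{-4\beta/(4\beta+K)}+N^{-1/2}$ [4, 10]. Asymptotic confidence intervals for entropy are given in [3]. An interval derived from these results is only guaranteed to cover when the regularity that makes it short is present.

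For the value of a density at a point, intervals that are valid on a Hölder ball cannot adapt to greater smoothness [11]. Confidence balls in $L^2$ can adapt up to twice the assumed smoothness [9, 14]. These works are the closest to ours, and we borrow from [14] the idea of estimating the loss of a preliminary estimate by a U-statistic. They concern worst-case rates for an unweighted norm. For entropy, the regions where the pdf is small matter most, and the optimal exponent changes from one smooth pdf to another. Judging an interval at each individual function goes back at least to [5].

Our lower bound uses Ingster's second moment method [7]. Cells whose size depends on the height of the pdf were used by Balakrishnan and Wasserman [1] for testing Lipschitz densities in $L^1$, following the discrete theory of [15]. Moving the mass of a group of cells to one random member also appears in discrete identity testing [17]. Density estimation with bandwidths adapted to low-density regions is studied in [12]. We are not aware of an earlier density-by-density characterization of confidence intervals for differential entropy.

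## 2 A Lower Bound at Every Density

Let $\mathcal X=[0,1]^K$, let $\lambda$ be Lebesgue measure, and let $\|\cdot\|$ be the $\ell_1$-norm. As in [13], $\mathcal P_L$ is the family of pdfs that are supported on $\mathcal X$ and $L$-Lipschitz on $\mathbb R^K$. Each of them satisfies $p\le LK$. Integrals are over $\mathcal X$ unless stated otherwise, and $h(p)=-\int p\log p$.

For $\beta\in[1,2]$, let $\mathcal S_\beta(R)$ be the family of pdfs with
$$|p(x+u)+p(x-u)-2p(x)|\le R\|u\|^\beta\qquad\text{for all }x,u\in\mathbb R^K .$$
We have $\mathcal P_L\subset\mathcal S_1(2L)$. For $1<\beta<2$ this condition is Hölder smoothness, and for $\beta=2$ it says that the gradient is Lipschitz.

Fix $\delta\in(0,1/4)$. An interval $I$, computed from $N$ i.i.d. samples and possibly randomized, is *valid* if
$$\mathrm P_p\{h(p)\in I\}\ge1-\delta\qquad\text{for all }p\in\mathcal P_L .$$
Its width is $|I|$. The constants $c,C,N_0$ and those implied by $\lesssim$ and $\asymp$ depend only on $K,L,\delta$, and on $R$ where it occurs. We always assume $N\ge N_0$.

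Put
$$\gamma=\frac{2K+2}{K+2},\qquad t_0=N^{-2/(K+2)},\qquad \eta(\tau)=\frac1{N^2\tau^{K+1}},\qquad b_\tau(t)=t\min\{1,\tau/t\}^\gamma .$$
For $f\ge0$ define
$$B_f(\tau)=\int b_\tau(f),\qquad A_f(\tau)=\int f\log\big(1+(\tau/f)^\gamma\big),$$
where both integrands are zero if $f=0$. The function $\tau^{K+1}B_p(\tau)$ increases continuously from $0$ to $\infty$. Hence there is a unique $\tau_p>0$ with
$$B_p(\tau_p)=\eta(\tau_p)=:\rho_p .$$
The central quantity of this paper is
$$\boxed{\;w_N(p)=N^{-1/2}+\int p\log\big(1+(\tau_p/p)^\gamma\big).\;}$$

**Lemma 1.** *For $p\in\mathcal P_L$,*
$$N^{-4/(K+4)}\lesssim\rho_p\le t_0\le\tau_p,\qquad \rho_p\lesssim A_p(\tau_p)\lesssim\rho_p\log(\mathrm e\,t_0/\rho_p)\le t_0 .$$
*In particular, $\tau_p^{K+1}=o(1/N)$ uniformly in $p$, and $w_N(p)\lesssim N^{-1/2}+N^{-2/(K+2)}$.*

*Proof.* Write $\tau=\tau_p$ and $\rho=\rho_p$. Since $b_\tau\le\tau$, we have $\eta(\tau)\le\tau$. Thus $\tau\ge t_0$ and $\rho\le\eta(t_0)=t_0$.

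By monotonicity, $\rho\ge\min\{B_p(\sigma),\eta(\sigma)\}$ for every $\sigma>0$. As $p$ is bounded, $B_p(\sigma)\gtrsim\sigma^\gamma$ for $\sigma\le1$. The choice $\sigma^\gamma=N^{-4/(K+4)}$ gives $\eta(\sigma)=N^{-4/(K+4)}$, which proves the lower bound on $\rho$.

For $x\ge0$,
$$(\log2)\min\{1,x\}^\gamma\le\log(1+x^\gamma)\le\min\{1,x\}^\gamma+\gamma\log_+x .$$
Moreover, $\int_{p<\tau}p\le\rho$ and $p\log(\rho/p)\le\rho$, so
$$\int_{p<\tau}p\log(\tau/p)\le\rho\log(\tau/\rho)+\rho .$$
The bounds on $A_p$ follow from $\tau/\rho=(t_0/\rho)^{(K+2)/(K+1)}$. ∎

**Theorem 2.** *Every valid interval $I$ has the following properties.*

*(a) For every $p\in\mathcal P_{L/2}$,*
$$\mathrm P_p\{|I|\ge c\,(N^{-1/2}+\rho_p)\}\ge1-3\delta .$$

*(b) For every $p\in\mathcal P_{L/2}\cap\mathcal S_2(R)$,*
$$\mathrm P_p\{|I|\ge c\,w_N(p)\}\ge1-3\delta .$$

By Lemma 1, the bound in (a) is at least of order $w_N(p)/\log N$.

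*Proof.* Suppose that a random pdf $p'\in\mathcal P_L$ satisfies
$$\mathrm P\{h(p)-h(p')\ge w\}\ge1-\delta/2,\qquad \mathrm{TV}\big(p^{\otimes N},\mathbb E\,p'^{\otimes N}\big)\le\delta/2. \tag{1}$$
Under the mixture, the left endpoint of $I$ is at most $h(p)-w$ with probability at least $1-3\delta/2$. Under $p$, this event therefore has probability at least $1-2\delta$. Coverage at $p$ then gives $\mathrm P_p\{|I|\ge w\}\ge1-3\delta$.

Write $\tau=\tau_p$. Let $W=\rho_p$ in case (a) and $W=A_p(\tau)$ in case (b). It suffices to establish (1) with $w\asymp N^{-1/2}$, and also with $w\asymp W$ when $W\ge N^{-1/2}$.

Fix a Lipschitz function $0\le\psi\le1$ that is supported on $\mathcal X$ and equals $1$ on $[1/4,3/4]^K$. For a cube $Q$, let $\psi_Q$ be its copy on $Q$, with the same height. Below, $\kappa>0$ is a small constant. We use the identity
$$h(p)-h(p')=D(p'\|p)+\int(p'-p)\log p. \tag{2}$$

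*Step 1: the term $N^{-1/2}$.* The pdf $p$ takes every value in $[0,1]$. So there are cubes $Q_1,Q_2$ of side $1/(8LK)$ with $p\ge3/4$ on $Q_1$ and $1/8\le p\le3/8$ on $Q_2$. Let
$$p'=p+\kappa N^{-1/2}(\psi_{Q_1}-\psi_{Q_2}).$$
Then $p'\in\mathcal P_L$ and $\chi^2(p'\|p)\lesssim\kappa^2/N$. By (2), $h(p)-h(p')\gtrsim\kappa N^{-1/2}$. This gives (1).

*Step 2: a perturbation at all levels.* From now on assume $W\ge N^{-1/2}$. Consider the levels $t=2^j\ge1/N$, $j\in\mathbb Z$, for which $E_t=\{t\le p<2t\}$ is nonempty. There are $O(\log N)$ of them. Put $\omega_t=(\tau^{K+1}t)^{1/(K+2)}$, so that $(\omega_t/t)^2=(\tau/t)^\gamma$. Define
$$a_t=\begin{cases}\min\{\omega_t,t\}&\text{in case (a)},\\ \min\{\omega_t,\sqrt t\}&\text{in case (b)},\end{cases}\qquad \ell_t=c_0a_t,\qquad J_t=1+\lceil a_t/t\rceil .$$
In both cases,
$$a_t^{K+2}/t\le\tau^{K+1},\qquad a_t^2/(tJ_t^2)\le b_\tau(t). \tag{3}$$

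If $c_0$ is small, then $t/2\le p\le5t/2$ on every cube of side $\ell_t$ that meets $E_t$. In case (a) this is the Lipschitz condition. In case (b), put $d=p(x+u)-p(x)$. Summing second differences gives
$$0\le p(x\pm8u)\le p(x)\pm8d+36R\|u\|^2 .$$
Hence $|d|\le p(x)/8+5R\|u\|^2$, and the claim follows.

Next we show that
$$\sum_t\lambda(E_t)\,t\log\big(1+(a_t/t)^2\big)\gtrsim W. \tag{4}$$
In case (a), $t\log(1+(a_t/t)^2)\gtrsim b_\tau(t)$. In case (b), $\tau\le1$ implies $\log(1+(\tau/t)^\gamma)\le2\log(1+1/t)$, so
$$\log(1+(a_t/t)^2)\ge\tfrac12\log(1+(\tau/t)^\gamma).$$
The set $\{p<2/N\}$ contributes only $O(N^{-1}\log N)=o(W)$ to $W$. This proves (4).

Keep only one residue class of $j$ modulo $3$, chosen to retain at least a third of the sum (4). For each remaining level $t$, take the cubes of a grid of side $\ell_t$ that meet $E_t$. Cubes of different levels are disjoint, because $p$ has disjoint ranges on them. Group the cubes of level $t$ into blocks of $J_t$ cubes, discarding fewer than $J_t$.

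Independently in each block, pick a cube $U$ uniformly at random. Dropping the index $t$, set
$$g=\kappa a\Big(\psi_U-\frac1J\sum_{Q\text{ in the block}}\psi_Q\Big),\qquad p'=p+\sum_{\text{blocks}}g .$$
We have $\int g=0$, $\mathbb Eg=0$ and $g\ge-\kappa t$. The Lipschitz constant of $p'-p$ is $O(\kappa/c_0)$. Thus $p'\in\mathcal P_L$ for small $\kappa$.

*Step 3: the perturbation cannot be detected.* For each block, let $\tilde g$ be an independent copy of $g$, with chosen cube $\tilde U$, and put $Y=\int g\tilde g/p$. Then $\mathbb EY=0$ and
$$|Y|\le\frac{2\kappa^2a^2\ell^K}{t}\Big(\mathbb 1\{U=\tilde U\}+\frac3J\Big).$$
By (3) and Lemma 1, $N|Y|\le1$, and
$$\mathbb EY^2\lesssim\kappa^4\tau^{K+1}\frac{a^2\ell^K}{tJ}\le\kappa^4\tau^{K+1}\,J\ell^K\,b_\tau(t).$$
The block has volume $J\ell^K$, and $b_\tau(t)\asymp b_\tau(p)$ on it. Using $\mathrm e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$1+\chi^2\big(\mathbb E\,p'^{\otimes N}\,\big\|\,p^{\otimes N}\big)=\mathbb E\Big(1+\sum Y\Big)^N\le\prod\mathbb E\,\mathrm e^{NY}\le\exp\big(C\kappa^4N^2\tau^{K+1}B_p(\tau)\big)=\mathrm e^{C\kappa^4}.$$
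We now fix $\kappa$ so small that the second condition in (1) holds.

*Step 4: the perturbation lowers the entropy.* We have $D(p'\|p)=\int p\,\varphi(p'/p-1)$, where $\varphi(v)=(1+v)\log(1+v)-v\ge0$. For $v\ge0$,
$$\varphi(v)\asymp v\log(1+v)\asymp(2+v)\log(1+v^2).$$
On the central part of $U$ we have $g\ge\kappa a/2$. So, whichever $U$ is chosen, a block contributes at least a constant times
$$\ell^Ka\log(1+a/t)\asymp J\ell^K\,t\log\big(1+(a/t)^2\big). \tag{5}$$
The blocks of level $t$ have total volume at least $\lambda(E_t)-J\ell^K$, and (5) is $O(\tau^{K+1})$ by (3). Therefore (4) yields
$$D(p'\|p)\ge cW-C\tau^{K+1}\log N\gtrsim W .$$

The last term in (2) is a sum of independent centered terms, one for each block. Each satisfies $|\int g\log p|=|\int g\log(p/t)|\lesssim a\ell^K$. By (3), the variance of the sum is at most of order
$$\sum_{\text{blocks}}a^2\ell^{2K}\lesssim\tau^{K+1}\sum_{\text{blocks}}t\ell^K\lesssim\tau^{K+1}=o(W^2).$$
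Chebyshev's inequality gives the first condition in (1) with $w\asymp W$. ∎

*Remark 1.* The order of $w_N(p)$ depends on how $p$ approaches zero. Let $K\ge3$, fix $m\ge2$, and let $p(x)$ be proportional to $(1-\|2x-\mathbf 1\|_2^2)_+^m$. Theorem 2(b) applies when $L$ and $R$ are large enough. Here $\lambda(E_t)\asymp t^{1/m}$ for small $t$, and $1/m<\gamma-1$. Summing over levels gives $A_p(\tau)\asymp B_p(\tau)\asymp\tau^{1+1/m}$. Hence, with constants depending on $m$,
$$w_N(p)\asymp N^{-1/2}+N^{-\frac{2(m+1)}{m(K+2)+1}} .$$
Within this family, the smoother pdfs need the wider intervals.

*Remark 2.* No amount of smoothness improves the worst-case order $N^{-2/(K+2)}+N^{-1/2}$. Take $p=(1-t_0)f_0+t_0f_1$, where $f_0,f_1\in\mathcal P_{L/2}$ are fixed $C^\infty$ pdfs with disjoint supports, which exist for large $L$. Every derivative of $p$ is bounded uniformly in $N$, yet $\rho_p\ge B_p(t_0)\gtrsim t_0$.

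## 3 An Interval That Attains the Bound

Theorem 2 applies even to an interval designed for one particular $p$. The next result shows that a single interval does equally well at all pdfs with a Lipschitz gradient.

**Theorem 3.** *There is a valid interval $I^*$, whose construction depends only on $K,L,\delta,N$, with the following properties for every $R>0$.*

*(a) For every $p\in\mathcal P_L\cap\mathcal S_2(R)$,*
$$\mathrm P_p\{|I^*|\le C\,w_N(p)\}\ge1-\delta .$$

*(b) For every $\beta\in[1,2]$ and every $p\in\mathcal P_L\cap\mathcal S_\beta(R)$,*
$$\mathrm P_p\{|I^*|\le C\,(N^{-\beta/(\beta+K)}+N^{-1/2})\}\ge1-\delta .$$

Part (b) with $\beta=1$ covers all of $\mathcal P_L$. The gain at smooth pdfs therefore costs nothing in order, compared with [13].

The interval is centered at an empirical variational bound of the cross-entropy type used in [2]. For a positive function $q$ on $\mathcal X$ and samples $X_1,\dots,X_n$, let
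$$\hat h_q=-\frac1n\sum_{i=1}^n\log q(X_i)+\int q-1 .$$
Its mean is $h(p)+D(p\|q)$, where $D(p\|q)=\int(p\log(p/q)-p+q)\ge0$. Writing $\vee$ for the maximum, define
$$G(q,\tau)=\int_{q<\tau}p\log\frac{\mathrm e\tau}{q},\qquad \Delta(q,\tau)=\int\frac{(p-q)^2}{q\vee\tau}+G(q,\tau)+B_q(\tau)+B_p(\tau).$$

**Proposition 4.** *Let $q\ge1/N$ be bounded and measurable, let $\tau\in(0,1]$, and let $\delta'\in(0,1)$. From $n\ge N/5$ samples one can compute a radius $\hat w$ such that, for every $p\in\mathcal P_L$, with probability at least $1-\delta'$,*
$$|\hat h_q-h(p)|\le\hat w\le C\,\Delta(q,\tau)+\frac{C}{\delta'^2}\big(\eta(\tau)+N^{-1/2}\big).$$
*Here $C$ depends only on $K$ and $L$.*

Both results are proved in Appendix A.

*Remark 3.* It is asked in [13, Sec. 5] whether confidence bounds under the Lipschitz assumption extend to empirical variational bounds. Proposition 4 gives such an extension for $\hat h_q$. The function $q$ needs no smoothness, and it may be fitted by any method on separate samples. A poor fit increases the radius but does not affect coverage.

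*Remark 4.* The marginals of a pdf in $\mathcal P_L\cap\mathcal S_\beta(R)$ satisfy the same two conditions. Applying Theorem 3(b) to three entropies gives a valid interval for mutual information with the same order of width, where $K$ is the joint dimension.

## 4 The Necessity of Two Derivatives

For any single $p\in\mathcal P_L$, some valid interval has width $O(w_N(p))$ at $p$. Indeed, one can apply Proposition 4 with $q=p\vee\rho_p$ and $\tau=\tau_p$, and use Lemma 7 below with $\tilde p=p$. For rough pdfs, however, these widths cannot be attained simultaneously. The following argument is a simple form of the moment matching in [6, 8, 16], adapted to the present class.

**Proposition 5.** *Let $\beta\in[1,2)$ and $\varepsilon>0$, and let $L$ and $R$ exceed a constant depending only on $K$. For all sufficiently large $N$ and every valid $I$, there is a pdf $p\in\mathcal P_{L/2}\cap\mathcal S_\beta(R)$ with*
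$$\mathrm P_p\{|I|\ge N^{-\beta/(\beta+K)-\varepsilon}\}\ge1-3\delta .$$

For $K\ge2$, Lemma 1 gives $w_N(p)\lesssim N^{-2/(K+2)}$, while $\beta/(\beta+K)<2/(K+2)$. Thus Theorem 3(a) fails by a power of $N$, for every valid interval, if $\mathcal S_2$ is replaced by $\mathcal S_\beta$. Together with Theorem 2 and Remark 2, the proposition also shows that the exponents in Theorem 3(b) are optimal for large $L$ and $R$.

*Proof.* Fix an integer $j\ge2$, on which constants may depend. The binary entropy function $H_2$ is not a polynomial, so one of its divided differences of order $j$ is nonzero. This divided difference is a signed measure that annihilates polynomials of degree below $j$. Normalizing its positive and negative parts gives laws $\nu_0,\nu_1$ on $[0,1]$ whose moments of order below $j$ agree. We label them so that
$$\int H_2\,d\nu_0-\int H_2\,d\nu_1=3c_1>0 .$$

Fix a $C^\infty$ pdf supported on $\mathcal X$, and let $f_Q$ be its rescaling to a pdf on the cube $Q$. Let $Q_0=[1/2,1]^K$. For even $M$, split $[0,1/2]^K$ into $M^K$ equal cubes and arrange them in $k=M^K/2$ pairs $(Q_i,Q_i')$. For $\theta\in[0,1]^k$, set
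$$p_\theta=(1-M^{-\beta})f_{Q_0}+\frac{M^{-\beta}}k\sum_{i=1}^k\big(\theta_if_{Q_i}+(1-\theta_i)f_{Q_i'}\big).$$
The second term has derivatives of order $r\le2$ bounded by $C_KM^{r-\beta}$. Its second differences are therefore at most of order $\min\{M^{-\beta},M^{2-\beta}\|u\|^2\}\le\|u\|^\beta$. So $p_\theta\in\mathcal P_{L/2}\cap\mathcal S_\beta(R)$. Moreover,
$$h(p_\theta)=\text{const}+\frac{M^{-\beta}}k\sum_iH_2(\theta_i).$$

Draw the $\theta_i$ independently from $\nu_0$ or from $\nu_1$. The allocation of the samples to $Q_0$ and to the pairs has a law that does not depend on $\theta$. Given this allocation, the likelihood of pair $i$ is a polynomial in $\theta_i$ whose degree is at most the number of samples in that pair. Hence the two mixtures agree unless some pair receives at least $j$ samples. This has probability at most $k(NM^{-\beta}/k)^j$, which is below $\delta/2$ for a suitable
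$$M\asymp N^{j/(j(\beta+K)-K)} .$$

Let $h_0,h_1$ be the means of $h(p_\theta)$ under the two priors, so that $h_0-h_1=3c_1M^{-\beta}$. For large $N$, under each prior, $h(p_\theta)$ is within $c_1M^{-\beta}$ of its mean with probability at least $1-\delta/4$.

Under the $\nu_0$-mixture, the right endpoint of $I$ is thus at least $h_0-c_1M^{-\beta}$ with probability at least $1-5\delta/4$. By comparison with the $\nu_1$-mixture, the left endpoint is at most $h_1+c_1M^{-\beta}$ with probability at least $1-7\delta/4$. Hence some $\theta$ satisfies $\mathrm P_{p_\theta}\{|I|\ge c_1M^{-\beta}\}\ge1-3\delta$. Taking $j$ large completes the proof. ∎

## 5 Discussion and Perspectives

The Lipschitz assumption of [13] cannot be checked from samples. Once it is granted, however, the samples can certify a much smaller error than the worst-case bound suggests. For $K\ge2$ and pdfs with a Lipschitz gradient, the exponent improves from $1/(K+1)$ to at least $2/(K+2)$. If the pdf is also $L/2$-Lipschitz, then $w_N(p)$ is the exact order of the best possible width.

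Several questions remain. At pdfs without a Lipschitz gradient, our pointwise upper and lower bounds may differ by a factor $\log N$. For $\beta<2$, we have determined the worst-case exponent but not the logarithmic factors. The constants can be computed from the proofs, but they grow with $K$ and have not been optimized. Finally, Remark 4 gives only an upper bound for mutual information, and an analogue of $w_N$ for that measure is still to be found.

## A Proof of Theorem 3

We first prove Proposition 4. Lemma 6 then provides a preliminary density estimate, and Lemma 7 turns it into a suitable pair $(q,\tau)$.

*Proof of Proposition 4.* In this proof, constants depend only on $K$ and $L$. Abbreviate $G=G(q,\tau)$, $D=D(p\|q)$ and $B_q=B_q(\tau)$. Put
$$r=q\vee\tau,\qquad \omega=(\tau^{K+1}r)^{1/(K+2)}\le r .$$
Let $Q(x)$ be the half-open dyadic cube of $\mathbb R^K$ that contains $x$ and has side in $(\omega(x)/2,\omega(x)]$. Let $\bar p(x)$ be the average of $p$ over $Q(x)$, so that $|p-\bar p|\le LK\omega$. Define
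$$S=\int\frac{(\bar p-q)^2}{r},\qquad \Gamma=S+G+B_q .$$
We claim that
$$D\lesssim\Gamma\lesssim\Delta(q,\tau). \tag{6}$$

The inequality $\log y\le y-1$ gives
$$p\log\frac pq-p+q\le\frac{(p-q)^2}{r}+\mathbb 1\{q<\tau\}\Big(p\log\frac\tau q+q\Big).$$
For $q<\tau$, we used $p\log(p/\tau)-p\le p^2/\tau-2p\le(p-q)^2/\tau$. To prove (6), it remains to compare $(p-q)^2/r$ with $(\bar p-q)^2/r$. Let $C_0=2LK+1$ and distinguish three regions.

- Where $q\ge\tau$, we have $(p-\bar p)^2/r\lesssim\omega^2/r=b_\tau(q)$.
- Where $q<\tau$ and $p\ge C_0\tau$, we have $\omega=\tau$ and $|p-\bar p|\le|p-q|/2$. The two expressions are then comparable.
- Where $q<\tau$ and $p<C_0\tau$, the two expressions are $O(p+q)$ and $O(\bar p+q)$. The integral of $p+q$ over this region is at most $G+B_q$. The cubes $Q(x)$ here belong to a single grid, and $p\le2C_0\tau$ on them. So the integral of $\bar p$ over the region is at most $\int_{p\le2C_0\tau}p\lesssim B_p(\tau)$.

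This proves (6).

Next we estimate $S$. In $L^2(\mathcal X)$, define
$$\xi_i(x)=\frac{\mathbb 1\{X_i\in Q(x)\}}{\lambda(Q(x))\sqrt{r(x)}},\qquad \hat S=\frac1{n(n-1)}\sum_{i\ne j}\Big\langle\xi_i-\frac q{\sqrt r},\ \xi_j-\frac q{\sqrt r}\Big\rangle .$$
Then $\mathbb E\hat S=S$. Let $\Sigma$ be the covariance operator of $\xi_1$. Put $f=(\bar p-q)/\sqrt r$ and $\sigma=\|\Sigma\|_{\rm HS}/n$, where the norm is the Hilbert–Schmidt norm. Hoeffding's decomposition gives
$$\operatorname{Var}\hat S=\frac4n\langle f,\Sigma f\rangle+\frac{2\|\Sigma\|_{\rm HS}^2}{n(n-1)}\le4\sigma S+4\sigma^2 .$$
Replacing the covariance by the second moment can only increase this norm, so
$$\|\Sigma\|_{\rm HS}^2\le\iint\frac{\mathrm P_p\{X_1\in Q(x)\cap Q(y)\}^2}{\lambda(Q(x))^2\lambda(Q(y))^2\,r(x)r(y)}\,dx\,dy .$$

Dyadic cubes are nested or disjoint. By symmetry, at the cost of a factor $2$, we may restrict to $Q(x)\subset Q(y)$. Then $\omega(y)>\omega(x)/2$, and hence $r(y)\gtrsim r(x)$. Also,
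$$\int_{\{y:\,Q(y)\supset Q(x)\}}\frac{dy}{\lambda(Q(y))^2}\le\sum_{\text{dyadic }Q\supset Q(x)}\frac1{\lambda(Q)}\le\frac2{\lambda(Q(x))}.$$
It follows that
$$\|\Sigma\|_{\rm HS}^2\lesssim\int\frac{\bar p^2}{r^2\omega^K}=\frac1{\tau^{K+1}}\int\frac{\bar p^2\omega^2}{r^3}\lesssim\frac{S+B_q}{\tau^{K+1}} .$$
The last step uses $\bar p^2\le2(\bar p-q)^2+2q^2$, together with $\omega\le r$ and $q^2\omega^2/r^3\le b_\tau(q)$. Thus $\sigma^2\lesssim\eta(\tau)\Gamma$.

Let $\hat G$ be the sample mean of $\mathbb 1\{q<\tau\}\log(\mathrm e\tau/q)$. This function takes values in $[0,\log(\mathrm eN)]$, so
$$\operatorname{Var}\hat G\lesssim G\,N^{-1}\log N. \tag{7}$$
Put $\hat\Gamma=\hat S+\hat G+B_q$ and $\zeta=\eta(\tau)+N^{-1/2}$. Then $\mathbb E\hat\Gamma=\Gamma$ and $\operatorname{Var}\hat\Gamma\lesssim\zeta^{1/2}\Gamma^{3/2}+\zeta\Gamma$. By the inequalities of Chebyshev and Young, there is $C_1\ge1$ such that, with probability at least $1-\delta'/2$,
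$$|\hat\Gamma-\Gamma|\le\Gamma/2+C_1\zeta/\delta'^2. \tag{8}$$

Finally, we control $\hat h_q$. Since $p$ is bounded, $\int p\log^2p\lesssim1$. For $y\ge0$,
$$y\log^2y\lesssim(1+\log_+y)(y\log y-y+1).$$
With $y=p/q\le LKN$, this gives $\int p\log^2(p/q)\lesssim D\log N$. Hence
$$\operatorname{Var}\hat h_q\lesssim(1+D\log N)/N\lesssim\zeta^2+\zeta D .$$
So, with probability at least $1-\delta'/2$,
$$|\hat h_q-h(p)|\le2D+C\zeta/\delta'. \tag{9}$$
By (6), (8) and (9), the radius $\hat w=C_2(\hat\Gamma+2C_1\zeta/\delta'^2)_+$ has both required properties if $C_2$ is large enough. ∎

We now split the samples into four parts of size $n=\lfloor N/4\rfloor$. Let $Z_i(x,s)$ be the number of samples of part $i$ in the window $x+[-s/2,s/2]^K$. Let $p_s(x)$ be the average of $p$ over this window. Since the window is symmetric,
$$|p_s-p|\lesssim s^\beta\qquad\text{for }p\in\mathcal S_\beta(R). \tag{10}$$

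Put $s_0=\sqrt{t_0}$ and $Z(x)=Z_1(x,s_0)$. If $Z(x)=0$, set $\tilde p(x)=0$. Otherwise set
$$\tilde p(x)=\frac{Z_2(x,s)}{ns^K},\qquad s=s_0\,Z(x)^{1/(K+4)} .$$
We measure the error of this estimate by
$$\Lambda=\int\frac{(p-\tilde p)^2}{\tilde p\vee t_0}+\int\big(\sqrt p-\sqrt{\tilde p}\big)^2 .$$

**Lemma 6.** *For $p\in\mathcal P_L\cap\mathcal S_2(R)$, we have $\mathbb E\Lambda\lesssim\rho_p$.*

*Proof.* Note that $ns_0^K\asymp1/t_0$. Thus $\mu:=\mathbb EZ(x)\asymp p_{s_0}(x)/t_0$.

*Points with $p(x)\le t_0$.* Both integrands are at most $p+\tilde p$. By (10), $\mathbb E[\tilde p(x)\mid Z]\lesssim t_0Z$, so $\mathbb E\tilde p(x)\lesssim p_{s_0}(x)$. Every $y$ in the window of side $s_0$ around $x$ satisfies
$$p(y)\le p(y)+p(2x-y)\le2p(x)+Cs_0^2\le C't_0 .$$
By Fubini's theorem, these points contribute at most a constant times
$$\int_{p\le C't_0}p\lesssim B_p(t_0)\le\rho_p .$$

*Points with $p(x)=\alpha t_0$, where $\alpha>1$.* The second integrand is at most the first. We show that
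$$\mathbb E\,\frac{(p-\tilde p)^2}{\tilde p\vee t_0}\lesssim t_0\,\alpha^{-K/(K+4)}. \tag{11}$$
By (10), $\mu\lesssim\alpha$. For $Z\ge1$, the bias bound (10) and the binomial variance give
$$\mathbb E[(p-\tilde p)^2\mid Z]\lesssim t_0^2\big(Z^{4/(K+4)}+\alpha Z^{-K/(K+4)}\big). \tag{12}$$
For every $Z\ge0$, the left side of (12) is therefore $O(t_0^2(Z+\alpha^2))$. This proves (11) when $\alpha$ is below any fixed constant.

For larger $\alpha$ we have $\mu\asymp\alpha$. By Chernoff's bound, the event $\mathcal E=\{\mu/2\le Z\le2\mu\}$ fails with probability at most $2\mathrm e^{-c\alpha}$. On $\mathcal E$, the bound (12) is $O(t_0^2\alpha^{4/(K+4)})$. On $\mathcal E$ we also have $p_s\ge p/2$, and $Z_2(x,s)$ has conditional mean at least $c\alpha$. A second Chernoff bound gives $\mathrm P\{\tilde p<p/4\mid Z\}\le\mathrm e^{-c'\alpha}$ on $\mathcal E$. Now use
$$\frac{(p-\tilde p)^2}{\tilde p\vee t_0}\le\frac{4(p-\tilde p)^2}{p}+t_0\alpha^2\,\mathbb 1\{\tilde p<p/4\},$$
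and apply the Cauchy–Schwarz inequality on the complement of $\mathcal E$, with $\mathbb EZ^2\lesssim\alpha^2$. The expectation is at most of order $t_0\alpha^{-K/(K+4)}+t_0\alpha^2\mathrm e^{-c''\alpha}$, which proves (11).

It remains to integrate (11). Write $\tau=\tau_p$. Where $t_0<p\le\tau$, the right side of (11) is at most $p=b_\tau(p)$. Where $p>\tau$, it equals
$$N^{-\frac4{K+4}}\,p^{-\frac K{K+4}}=b_\tau(p)^{\frac{K+2}{K+4}}\,\eta(\tau)^{\frac2{K+4}}\le b_\tau(p)+\eta(\tau). \tag{13}$$
As $\lambda(\mathcal X)=1$, the integral is at most $2\rho_p$. ∎

The identity in (13) explains the role of two derivatives. Its left side is the local error of estimating a twice differentiable pdf. Its right side involves only the quantities that govern undetectable Lipschitz perturbations in Theorem 2.

For $\varepsilon\in[1/N,t_0]$, define $\tau_\varepsilon\in[t_0,1]$ by $\eta(\tau_\varepsilon)=\varepsilon$, and set
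$$q_\varepsilon=\tilde p\vee\varepsilon,\qquad F(\varepsilon)=G(q_\varepsilon,\tau_\varepsilon)+B_{q_\varepsilon}(\tau_\varepsilon)+\varepsilon .$$

**Lemma 7.** *For any $p\in\mathcal P_L$ and any bounded measurable $\tilde p\ge0$,*
$$\Delta(q_\varepsilon,\tau_\varepsilon)+\eta(\tau_\varepsilon)\lesssim\Lambda+F(\varepsilon).$$
*If $\rho_p\le\varepsilon\le2\rho_p$, then also $F(\varepsilon)\lesssim\Lambda+w_N(p)$.*

*Proof.* Write $q=q_\varepsilon$, $\tau=\tau_\varepsilon$ and $r_0=\tilde p\vee t_0=q\vee t_0$. For $y,z\ge0$,
$$b_\tau(y)\le4b_\tau(z)+4(\sqrt y-\sqrt z)^2 .$$
Indeed, the first term suffices when $z/4\le y\le4z$, and otherwise the second is at least $y$. Consequently,
$$B_p(\tau)\lesssim B_q(\tau)+\Lambda+\varepsilon,\qquad B_q(\tau)\lesssim B_p(\tau)+\Lambda+\varepsilon. \tag{14}$$
We also have $(p-q)^2/(q\vee\tau)\le2(p-\tilde p)^2/r_0+2\varepsilon$. This proves the first claim.

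For the second claim, $\varepsilon\ge\rho_p$ implies $\tau\le\tau_p$. So (14) gives $B_q(\tau)+\varepsilon\lesssim\Lambda+\rho_p$.

To bound $G$, consider a point with $q<\tau$, where also $r_0\le\tau$. Since $\tau/\varepsilon=(\tau/t_0)^{K+2}$,
$$\log(\mathrm e\tau/q)\le(K+2)\log(\mathrm e\tau/r_0).$$
If $0<p\le2r_0$, then $\tau/p\ge1/2$, and
$$\log(\mathrm e\tau/r_0)\le\log(2\mathrm e\tau/p)\lesssim\log\big(1+(\tau/p)^\gamma\big).$$
If $p>2r_0$, then
$$p\log\frac{\mathrm e\tau}{r_0}\le p\log\frac\tau p+\frac{p^2}{r_0}\le p\log\big(1+(\tau/p)^\gamma\big)+\frac{4(p-\tilde p)^2}{r_0}.$$
Hence $G(q,\tau)\lesssim A_p(\tau_p)+\Lambda$, and Lemma 1 completes the proof. ∎

*Proof of Theorem 3.* We construct several intervals and let $I^*$ be the shortest.

*The main interval.* Consider the $O(\log N)$ candidates $\varepsilon=2^{-i}t_0\ge1/N$, $i\ge0$. For each, estimate $F(\varepsilon)$ by $\hat F(\varepsilon)$, replacing $G$ by its sample mean on the third part of the data. Let $\hat\varepsilon$ minimize $\hat F$. Apply Proposition 4 on the fourth part, with $(q_{\hat\varepsilon},\tau_{\hat\varepsilon})$ and $\delta'=\delta/2$.

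*The auxiliary intervals.* For $0\le l\le\lceil\log_2N\rceil$, set
$$\varepsilon_l=2^l(t_0+N^{-1/2}),\qquad s^{(l)}=(n\varepsilon_l)^{-1/K},\qquad q^{(l)}(x)=\varepsilon_l\big(Z_1(x,s^{(l)})+1\big).$$
Apply Proposition 4 on the fourth part, with $(q^{(l)},t_0)$ and $\delta_l=\delta/(4(l+1)^2)$.

Conditionally on the first three parts, all these pairs $(q,\tau)$ are fixed. Since $\delta/2+\sum_l\delta_l<\delta$, the union bound shows that $I^*$ is valid.

*Part (a).* By Lemma 6 and Markov's inequality, $\Lambda\lesssim\rho_p$ with probability at least $1-\delta/4$. By (7), Chebyshev's inequality and the union bound, with probability at least $1-\delta/4$ all candidates satisfy
$$|\hat F-F|\le F/2+CN^{-1}\log^2N .$$
On this event, $F(\hat\varepsilon)\lesssim\min F+N^{-1/2}$. By Lemma 1, some candidate lies in $[\rho_p,2\rho_p]$. On both events, Lemma 7 therefore gives
$$\Delta(q_{\hat\varepsilon},\tau_{\hat\varepsilon})+\eta(\tau_{\hat\varepsilon})\lesssim w_N(p).$$
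Proposition 4 now bounds the width of the main interval by $Cw_N(p)$, with total failure probability at most $\delta$.

*Part (b).* Take the smallest $l$ with $\varepsilon_l\ge N^{-\beta/(\beta+K)}$, and write $q=q^{(l)}$ and $s=s^{(l)}$. Then
$$s^\beta\lesssim\varepsilon_l\lesssim N^{-\beta/(\beta+K)}+N^{-1/2}.$$
A binomial variable $V$ satisfies $\mathbb E[1/(V+1)]\le1/\mathbb EV$. Hence $p_s^2\,\mathbb E[1/q]\le p_s$. Since $\mathbb Eq=p_s+\varepsilon_l$, we obtain $\mathbb E[(p_s-q)^2/q]\le\varepsilon_l$. Together with (10) and $q\ge\varepsilon_l$, this yields
$$\mathbb E\int\frac{(p-q)^2}{q}\lesssim\varepsilon_l .$$
As $q\ge t_0$, we have $G(q,t_0)=0$. Moreover, $B_p(t_0)$, $B_q(t_0)$ and $\eta(t_0)$ are all at most $t_0$. Finally,
$$\delta_l^{-2}(t_0+N^{-1/2})\lesssim(l+1)^42^{-l}\varepsilon_l\lesssim\varepsilon_l .$$
By Markov's inequality and Proposition 4, the $l$-th auxiliary interval has width $O(\varepsilon_l)$ with probability at least $1-\delta$. ∎
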